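# Asymptotically Fast Matching Pursuits over Nearly Incomplete Dictionaries

Claude

*Autonomous unpublished manuscript*

## Abstract

Each iteration of a matching pursuit removes at least a fraction $\lambda_{min}^2$ of the energy of the residue, where $\lambda_{min}$ is the smallest correlation between a signal and the dictionary. Davis, Mallat and Avellaneda observed numerically that the asymptotic decay rate is often close to this worst-case value. We show that the two can differ by a factor exponential in the dimension, for all signals at once. For every large $N$ we construct a dictionary of $N^{O(1)}$ vectors in $\mathbf R^N$ with $\lambda_{min}\le e^{-cN}$. In this dictionary the exact pursuit of every signal either terminates or eventually removes a fraction at least $c^2/N$ of the energy at each iteration. If the same vectors are used in cyclic order, the decay rate is exponentially small for almost every signal.

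The exponential order of the gap is optimal. Every dictionary of $\mathbf R^N$ has a non-empty open set of signals whose residues have asymptotic average correlation at most $6\cdot100^N\lambda_{min}$.

## 1 Introduction

When a signal is expanded over a dictionary to high precision, the length of the expansion is governed by the asymptotic decay rate of the error. For the matching pursuit of Mallat and Zhang [5] in a finite dimensional space, the residues satisfy

$$\|R^kf\|^2\le(1-\lambda_{min}^2)^k\|f\|^2,\qquad \lambda_{min}=\min_{\|r\|=1}\ \max_{g\in\mathcal D}|\langle r,g\rangle| .\tag{1}$$

The constant $\lambda_{min}$ is small when the dictionary $\mathcal D$ is nearly incomplete, that is, when all its vectors lie close to one hyperplane.

The bound (1) is sharp for one iteration. Davis, Mallat and Avellaneda [2] studied what happens after many. They found that the residues lose their coherent structures and settle into a "dictionary noise," whose average correlation $\lambda_\infty$ with the dictionary is small. They report that the resulting decay rate is often within a modest factor of the rate in (1). For the Dirac–Fourier dictionary in dimension $N$, their stochastic model gives $\lambda_\infty=2/\sqrt N=2\lambda_{min}$.

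This behavior is plausible in general, since a pursuit removes what the dictionary represents well and leaves what it represents poorly. It suggests that a nearly incomplete dictionary must have signals whose residues decay slowly forever. We ask how far (1) can be improved, for a given dictionary, when the improvement must hold for every signal.

An orthonormal basis gives $\lambda_{min}=N^{-1/2}$ and a terminating pursuit, so a polynomial gap is easy to obtain. The same iteration has also been studied as a greedy Schwarz or Kaczmarz method [3][7]. The general linear rates obtained there depend on $\lambda_{min}$ or on related condition numbers, as does the rate for random selection [10]. Estimates that do not depend on conditioning [4][11] decay only as a power of $k$. We know of no earlier example with a superpolynomial gap for all signals.

In section 2 we prove that the gap is at most exponential in $N$. In section 3 we construct a dictionary of polynomial size for which it is exponential. Its constant $\lambda_{min}$ is exponentially small, yet all its asymptotic residues have correlation at least $c/\sqrt N$, the order predicted in [2] for the Dirac–Fourier dictionary. Section 4 shows that the pursuit in this dictionary synchronizes with a finite automaton. Section 5 shows that this automaton eliminates the poorly represented components of the residue. In section 6 we show that cyclic and random selection remain exponentially slow.

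Three general ideas in the construction come from elsewhere. These are the simulation of machines by dynamical systems [6], the stabilization of unstable motions by small controls [8], and stabilization by quantized feedback whose scale shrinks with the state [1]. No theorem from these papers is used.

## 2 Slowly Decaying Residues

Let $\mathcal H$ be a real Hilbert space of dimension $N$. A dictionary is a compact set $\mathcal D$ of unit vectors that spans $\mathcal H$. We may suppose that $\mathcal D=-\mathcal D$. The pursuit sets $R^0f=f$ and

$$R^{k+1}f=R^kf-t_kg_k,\qquad t_k=\langle R^kf,g_k\rangle=\max_{g\in\mathcal D}\langle R^kf,g\rangle .$$

The maximization is exact. All results hold however ties are broken.

**Definition 2.1** *The correlation of $r\neq0$ with $\mathcal D$ is $\lambda(r)=\max_{g\in\mathcal D}\langle r,g\rangle/\|r\|$, and $\lambda(0)=1$. The asymptotic correlation of a pursuit is*

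$$\lambda_\infty(f)=\limsup_{k\to\infty}\frac1k\sum_{l<k}\lambda(R^lf).$$

The energy of the residues satisfies $\|R^{k+1}f\|^2=(1-\lambda^2(R^kf))\|R^kf\|^2$. The following theorem limits any improvement of (1).

**Theorem 2.1** *Let $\mathcal D$ be any dictionary of $\mathcal H$ and let $\Lambda=100^N\lambda_{min}$. There is a non-empty open set of signals $f$ for which $\lambda_\infty(f)\le6\Lambda$. If $\Lambda\le1/4$, these signals satisfy*

$$\|R^kf\|\ge\tfrac14e^{-18\Lambda^2k}\|f\|\qquad\text{for all }k.$$

For $s\ge\lambda_{min}$, let $\Gamma_s$ be the closed cone of vectors $x$ with $\max_g\langle x,g\rangle\le s\|x\|$. We call the scale $s$ *isolated* if every unit vector of $\Gamma_{4s}$ is within distance $1/2$ of $\Gamma_s$.

**Lemma 2.1** *One of the scales $s_i=100^i\lambda_{min}$, $0\le i\le N$, is isolated.*

Proof: Otherwise, for each $i$ there is a unit vector $x_i\in\Gamma_{4s_i}$ at distance more than $1/2$ from $\Gamma_{s_i}$. Consider the symmetric convex set

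$$A_i=\{x:\max_g\langle x,g\rangle\le s_i/2\}.$$

A point of $A_i$ within distance $1/2$ of $x_i$ would have norm at least $1/2$, and would lie in $\Gamma_{s_i}$. Hence $x_i$ is at distance more than $1/2$ from $A_i$. There is therefore a unit vector $u_i$ with

$$\langle u_i,x_i\rangle>\tfrac12+\sup_{x\in A_i}\langle u_i,x\rangle .$$

The supremum lies between $0$ and $1/2$, so $|\langle u_i,x\rangle|\le\max_g\langle x,g\rangle/s_i$ for all $x$.

The matrix with entries $5^{i-j}\langle u_i,x_j\rangle$ has diagonal entries larger than $1/2$. Its other entries are bounded by $5^{i-j}$ for $j>i$ and by $4\cdot20^{j-i}$ for $j<i$. Since $1/4+4/19<1/2$, it is strictly diagonally dominant and thus invertible. The $N+1$ vectors $x_j$ are then linearly independent, which is impossible. □

Proof of Theorem 2.1: If $\Lambda>1/4$ there is nothing to prove. Otherwise let $s\le\Lambda$ be isolated, and define

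$$\phi(r)=\max\{\langle r,x\rangle:x\in\Gamma_s,\ \|x\|=1\}.$$

The cone $U=\{r\ne0:\phi(r)\ge\|r\|/2\}$ has non-empty interior. For a unit vector $r\in U$ with $\lambda=\lambda(r)$,

$$\phi(Rr)\ge\phi(r)-s\lambda\ge(1-2s\lambda)\phi(r)>0 .\tag{2}$$

If $\lambda\ge4s$, then $(1-2s\lambda)^2\ge1-\lambda^2=\|Rr\|^2$, so $Rr\in U$. If $\lambda<4s$, isolation gives $\phi(r)\ge\sqrt3/2$. Then $\phi(Rr)\ge\sqrt3/2-1/4>1/2$, and again $Rr\in U$. Thus $U$ is invariant.

For $f\in U$ put $\lambda_l=\lambda(R^lf)$ and $E_k=\log(\|f\|/\|R^kf\|)$. Then $\sum_{l<k}\lambda_l^2\le2E_k$. Iterating (2) yields

$$E_k\le\log2+3s\sum_{l<k}\lambda_l\le\log2+3s\sqrt{2kE_k}\le\log2+\tfrac12E_k+9s^2k .$$

Hence $E_k\le\log4+18s^2k$, and $\lambda_\infty(f)\le\limsup\sqrt{2E_k/k}\le6s$. □

If an isolated scale is comparable to $\lambda_{min}$, the proof gives an open set of signals with $\lambda_\infty$ comparable to $\lambda_{min}$. A dictionary with a large gap must therefore have poorly represented directions at all intermediate scales.

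## 3 A Dictionary with Fast Asymptotic Decay

The main result shows that the exponential factor in Theorem 2.1 is necessary.

**Theorem 3.1** *There are constants $c,C>0$ such that, for every sufficiently large $N$, there is a dictionary of at most $N^C$ vectors in $\mathbf R^N$ with the following properties.*

1. *$\lambda_{min}\le e^{-cN}$.*
2. *For every $f\in\mathbf R^N$, either the pursuit terminates or $\lambda(R^kf)\ge c/\sqrt N$ for all sufficiently large $k$.*

Together the two theorems give, for large $N$,

$$e^{c'N}\le\ \sup_{\mathcal D}\ \inf_f\ \frac{\lambda_\infty(f)}{\lambda_{min}}\ \le6\cdot100^N \tag{3}$$

with a constant $c'>0$.

By Poincaré recurrence, every invariant probability measure of the renormalized pursuit in this dictionary is carried by the set where $\lambda\ge c/\sqrt N$. No dictionary noise comes near the worst-case correlation.

The index at which fast decay begins depends on the pursuit. We show in section 6 that it is exponentially large for some signals.

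### 3.1 Coordinates

We fix a sufficiently small absolute constant $\kappa$, and set $L=\lceil20/\kappa\rceil$ and $\kappa_1=\kappa/L$. We then choose positive constants $\theta,\zeta,\gamma,\eta$ in this order, each sufficiently small in terms of the preceding ones. Finally $n$ is taken large. In sections 4 and 5 the constants implied by $O(\cdot)$ are absolute.

The space is an orthogonal sum $X\oplus Y\oplus Z$, where $X=\mathbf R^n$ has canonical basis $(e_i)$. For a residue $r=(\xi,y,z)$ we define

$$\delta_i^2=\frac{2^{-i/L}}{10n},\qquad x_i=\delta_i\xi_i,\qquad\tau_i=\frac{x_i}{\delta_i^2},\qquad a=\max_i|x_i| .$$

We call $a$ the *level* and $|\tau_i|$ the *mass* of coordinate $i$.

For $p\in\mathbf R^n$, $v\in Y$ and a unit vector $\nu\in Z$, let

$$G(p,v,\nu)=\Big(\sum_i\delta_ip_ie_i,\ v,\ \beta\nu\Big),$$

where $\beta>0$ makes the norm equal to 1. We always have $\|p\|_1\le1+4\kappa$ and $\|v\|\le\kappa$, so $1-\kappa\le\beta\le1$. The inner product with the residue is

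$$\langle r,G\rangle=\langle x,p\rangle+\langle y,v\rangle+\beta\langle z,\nu\rangle .\tag{4}$$

Subtracting $tG$ replaces $(\tau,y,z)$ by $(\tau-tp,\ y-tv,\ z-t\beta\nu)$.

The idea of the construction is as follows. The pursuit spends most of its effort on a coordinate for which $|x_i|$ is nearly largest. We can direct a fraction of order $\kappa$ of this effort elsewhere. We use it to cancel a coordinate $m$ and to enlarge the $L$ coordinates just below $m$. These together can hold about $L$ times the mass of coordinate $m$, so they outlast it. The procedure is then repeated with $m-1$.

Enlarging a coordinate is not a greedy move. The space $Z$ forces the pursuit to make such moves, and the space $Y$ stores the state of the procedure.

### 3.2 States and Instructions

A *state* $s=(m,l,\sigma)$ consists of

- a *stage* $m\in\{L+1,\dots,n\}$;
- a counter $l\in\{1,\dots,n\}$;
- signs $\sigma_i=\pm1$ for $i$ in the window $W=\{m-L,\dots,m-1\}$.

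We assign to each state a unit vector $b_s\in Y$, with $|\langle b_s,b_{s'}\rangle|\le\eta$ for $s\ne s'$. Let $\mathcal N_Y$ be a symmetric $\eta$-net of the unit sphere of $Y$.

An *instruction* $I=(s,u,j,\epsilon,\omega)$ consists of

- a state $s=(m,l,\sigma)$;
- a vector $u\in\mathcal N_Y$ such that $\langle u,b_s\rangle=\max_{s'}|\langle u,b_{s'}\rangle|$;
- a *main index* $j\in\{1,\dots,n\}$ and a sign $\epsilon=\pm1$;
- a vector $\omega\in\mathbf R^n$ supported on $W\cup\{m\}$, with entries in $\zeta\mathbf Z\cap[-2,2]$.

For $i\in W$, let $\sigma_i'$ be the sign of $\omega_i$ if $\omega_i\ne0$, and let $\sigma_i'=\sigma_i$ otherwise. We define

$$P=\{i\in W:\sigma_i'\omega_i<\tfrac12\},\qquad Q=\{i\le n:\ i\in\{m,m+1\}\text{ or }i=l>m\}.$$

The instruction also determines a successor state $s^+$. Its stage is

$$m^+=\begin{cases}j&\text{if }j>m,\\ m-1&\text{if }j\le m,\ |\omega_m|\le\theta\text{ and }m>L+1,\\ m&\text{otherwise.}\end{cases}\tag{5}$$

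Its signs are $\sigma'$ if $m^+=m$, and are all $+1$ otherwise. Its counter is $l+1$ modulo $n$, so that $s^+\ne s$.

### 3.3 The Dictionary

We assign to each instruction a unit vector $w_I\in\mathbf R^d$, with $|\langle w_I,w_{I'}\rangle|\le\eta$ for $I\ne I'$. Let $Z=\mathbf R^d\otimes\mathbf R^2$, and let $h_1,h_2$ be unit vectors of $\mathbf R^2$ with $\langle h_1,h_2\rangle=-1/2$.

Each instruction has one *reading vector*

$$G\Big(\big(1-\tfrac\gamma2\|\omega\|^2\big)\epsilon e_j+\gamma\omega,\quad\kappa u,\quad w_I\otimes h_1\Big).\tag{6}$$

It also has one *acting vector* for each choice of the signs $\pm$ in

$$G\Big(0.9\,\epsilon e_j-\kappa_1\sum_{i\in P}\sigma_i'e_i+\kappa\sum_{i\in Q\setminus\{j\}}\pm e_i,\quad-\frac{\kappa}{1.4}\,b_{s^+},\quad w_I\otimes h_2\Big).\tag{7}$$

There are at most eight acting vectors for each instruction, and they share the same $\beta$.

The dictionary consists of the vectors (6) and (7), their negatives, the net $\mathcal N_Y$, and a symmetric $\eta$-net $\mathcal N_Z$ of the unit sphere of $Z$. The nets span $Y\oplus Z$. Together with the reading vectors that have $\omega=0$, they span the whole space.

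Two standard facts bound the size. For fixed $\eta$, random sign vectors give $M$ unit vectors in dimension $O_\eta(\log M)$ with pairwise inner products at most $\eta$ in absolute value. The unit sphere in dimension $D$ has a symmetric $\eta$-net of at most $2(3/\eta)^D$ points.

For any $n\le N$ there are at most $2^LN^2$ states. We can thus take $\dim Y$ of order $\log N$, which gives polynomially many instructions. We can then take $\dim Z$ of order $\log N$, and the dictionary has at most $N^C$ vectors. We set $n=N-\dim Y-\dim Z$, which is at least $N/2$ for large $N$.

Finally, $\lambda(e_n)\le2\delta_n\le2^{-N/(4L)}$. This proves the first assertion of Theorem 3.1.

## 4 Synchronization of the Pursuit

We now fix a pursuit that does not terminate. By (1) its residues converge to zero. This section shows that either the correlations are always at least $1/2$, or the pursuit eventually follows the transitions of section 3.2.

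We call an iteration a *working step*, a *$Y$-step* or a *$Z$-step* according to whether the selected vector belongs to an instruction, to $\mathcal N_Y$ or to $\mathcal N_Z$. Because of the nets, every selected coefficient satisfies

$$|t|\ge(1-\eta)\max(\|y\|,\|z\|).\tag{8}$$

A $Y$-step changes only $y$, and multiplies its norm by at most $\eta$. A $Z$-step does the same to $z$.

### 4.1 Cycles

A residue is *ready* if $a>0$ and $\|z\|\le25\eta a$.

**Lemma 4.1** *Either $\lambda(R^kf)\ge1/2$ for all $k$, or some residue is ready.*

Proof: Consider a working step that subtracts $tG(p,v,\nu)$, where $t$ may have either sign. Put $b=\langle x,p\rangle+\langle y,v\rangle$. By (8), $|b|\le(1+4\kappa)a+2\kappa|t|$. Equation (4) then gives

$$|t|\le1.01(a+\|z\|),\qquad\|z^+\|^2\le\|z\|^2-t^2+2tb,\tag{9}$$

where $z^+$ is the new value of $z$.

Let $B=\max(\|z\|,20a)$. We have $|t|\le1.07B$, and $\|z\|^2-t^2\le2\eta B^2$ by (8). Also $2|tb|\le(0.11+O(\kappa))B^2$. Hence

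$$\|z^+\|\le\max(\|z\|/2,\ 10a).\tag{10}$$

Suppose first that $\|z\|\ge20a$ at all times. Each working step then at least halves $\|z\|$. The sum of $|t|$ over all future working steps is therefore at most $2.14\|z\|$. Each such step moves $\xi$ by at most $|t|/\sqrt n$, and $\xi$ tends to zero, so $\|\xi\|\le\|z\|$. By (8), $\lambda(r)\ge(1-\eta)/\sqrt3>1/2$ at all times.

Suppose next that at some time $\|z\|<20a$, and let $a_0$ be the level at that time. We claim that a $Z$-step occurs before $K=10^7$ further working steps have been made. Assume that $K$ working steps occur with no $Z$-step. Throughout them, (8), (9) and (10) give $\|z\|\le20a_0$ and $|t|,\|y\|\le23a_0$. Each $x_i$ changes by $O(Ka_0/n)$.

Each of these steps has $|t|\ge a_0/3$. This follows from (8) if $\max(\|y\|,\|z\|)\ge0.4a_0$. Otherwise, a reading vector with $\omega=0$ and $|x_j|=a$ has an inner product of absolute value at least $a_0/2$.

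Associate to each direction $\nu=w_I\otimes h_1$ the number $c_\nu=\epsilon x_j$, and to $\nu=w_I\otimes h_2$ the number $c_\nu=0.9\,\epsilon x_j$. Here $x$ is taken at the initial time, so $|c_\nu|\le a_0$. A step in direction $\nu$ has $b=\beta c_\nu+O(\kappa a_0)$.

Let $q_\nu$ be the sum of $t\beta$ over the steps in direction $\nu$. The total change of $z$ is $-\sum q_\nu\nu$, and it has norm at most $40a_0$. The Gram matrix of the distinct directions used has smallest eigenvalue at least $1/2-K\eta\ge1/4$. Thus $\sum|q_\nu|\le80\sqrt K\,a_0$. Summing the second inequality of (9) gives

$$\sum t^2\le400a_0^2+160\sqrt K\,a_0^2+O(\kappa)\,a_0\sum|t| .$$

Since $|t|\ge a_0/3$, this implies $K/10\le400+160\sqrt K$, which is false.

The pursuit cannot make only $Y$-steps forever, because $\xi\ne0$. A $Z$-step therefore occurs, and it leaves $\|z\|\le20\eta a_0\le25\eta a$. □

**Lemma 4.2** *Let a residue be ready, with level $a$. There are an instruction $I=(s,u,j,\epsilon,\omega)$ and a sign $\chi$ such that, apart from $Y$-steps, the next three selected vectors are*

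1. *$\chi$ times the reading vector of $I$, with coefficient $(1+O(\kappa))a$;*
2. *$\chi$ times an acting vector of $I$, with coefficient $(1.4+O(\kappa))a$;*
3. *a vector of $\mathcal N_Z$, after which the residue is ready again.*

*At the reading step, the number $A=\chi\epsilon x_j$ is at least $(1-O(\kappa))a$, and*

$$|\omega_i-\chi x_i/A|<\zeta\quad(i\in W\cup\{m\}),\qquad\langle y,\chi u\rangle\ge\|y\|-\kappa^4a .\tag{11}$$

Proof: By (8) and (9), $\|y\|=O(a)$ at each of the three steps. The term $\langle y,v\rangle$ in (4) is therefore $O(\kappa a)$.

Write $\nu_i=w_I\otimes h_i$. The table gives the absolute inner products divided by $a$, up to errors $O(\kappa)$. Each row determines the selection, and hence the next row.

| $\chi z/a$ | reading vector of $I$ | acting vectors of $I$ | other instructions | best of $\mathcal N_Z$ |
|---|---|---|---|---|
| $0$ | $\mathbf{1}$ | $0.9$ | $\le1$ | $0$ |
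| $-\nu_1$ | $0$ | $\mathbf{1.4}$ | $\le1$ | $1$ |
| $-\nu_1-1.4\nu_2$ | $0.7$ | $0$ | $\le1$ | $\sqrt{\mathbf{1.56}}$ |

In the first row all acting vectors have value at most $0.9$, and the best reading vector defines $I$ and $\chi$. This proves the three assertions and the bound on $A$.

For (11), we compare the selected reading vector with other reading vectors. Its inner product with the residue equals

$$A+\kappa\langle y,\chi u\rangle+\sum_{i\in W\cup\{m\}}\Big(\frac{\gamma x_i^2}{2A}-\frac{\gamma A}2\Big(\omega_i-\frac{\chi x_i}A\Big)^2\Big)+O(\eta a).$$

Replacing $\omega_i$ by the grid point nearest to $\chi x_i/A$ cannot increase the inner product. Hence $(\omega_i-\chi x_i/A)^2\le\zeta^2/4+O(\eta/\gamma)<\zeta^2$.

For every $u'\in\mathcal N_Y$, one of $\pm u'$ is admissible for some state. The dictionary thus contains a signed reading vector with $\omega=0$ whose inner product is $A+\kappa\langle y,u'\rangle+O(\eta a)$. Taking the best $u'$ gives

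$$\kappa\langle y,\chi u\rangle\ge\kappa\|y\|-O(\gamma L+\eta)a,$$

which completes (11). □

We call these three steps a *cycle*. After the first ready residue, the pursuit is a sequence of cycles.

### 4.2 Memory

We next show that the residue carries the state from one cycle to the next.

**Lemma 4.3** *After finitely many cycles there are no more $Y$-steps, the sign $\chi$ is constant, and the state of each cycle is the successor $s^+$ determined by the preceding cycle.*

Proof: Let $\bar y=y/(\kappa a)$ at a reading step, and let $\rho=\big|\|\bar y\|-1\big|$. We have $\|\bar y\|=O(1/\kappa)$, and one cycle multiplies $a$ by $1+O(1/n)$.

If $\|\bar y\|\ge\kappa$, put $\hat u=\bar y/\|\bar y\|$. Then $\|\hat u-\chi u\|\le2\kappa$ by (11). Otherwise put $\hat u=\chi u$. If no $Y$-step intervenes, (6) and (7) show that at the next reading step

$$\bar y^+=(\|\bar y\|-1)\hat u+\chi b_{s^+}+O(\kappa).\tag{12}$$

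Since $s^+\ne s$ and $|\langle u,b_{s^+}\rangle|\le\langle u,b_s\rangle$, we have $|\langle u,b_{s^+}\rangle|^2\le(1+\eta)/2$. Thus $|\langle\hat u,b_{s^+}\rangle|\le3/4$, and

$$1-\tfrac34\rho-O(\kappa)\le\|\bar y^+\|\le\sqrt{1+\tfrac32\rho+\rho^2}+O(\kappa).$$

Let $F(\rho)=\sqrt{1+\frac32\rho+\rho^2}-1$. Since $F(\rho)\ge\frac34\rho$, we obtain $\rho^+\le F(\rho)+O(\kappa)$. Both $F(\rho)$ and $\rho-F(\rho)$ are strictly increasing and vanish at 0. For small $\kappa$, it follows that $\rho$ decreases by a fixed amount in each cycle until it is at most $0.1$. It then stays at most $0.1$.

If a $Y$-step does intervene, it leaves $\|y\|=O(\eta a)$, so that $\rho^+\le1$. In either case we eventually have $\rho\le1$ forever. Then $\|y\|\le5\kappa a$ throughout each cycle, which is too small for a $Y$-step to be selected. Hence eventually $\rho\le0.1$.

By (12), $\bar y^+$ is then within $0.11$ of $\chi b_{s^+}$. By (11), the signed vector $\chi'u'$ of the next instruction satisfies $\langle\chi'u',\chi b_{s^+}\rangle\ge0.9$. Its inner product with every other $b_{s'}$ is less than $1/2$ in absolute value. The definition of an instruction forces its state to be $s^+$, and forces $\chi'=\chi$. □

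## 5 Elimination of the Slow Coordinates

We discard the cycles that precede those described by Lemma 4.3. Replacing $f$ by $-f$ if necessary, we suppose that $\chi=1$. We first record the effect of one cycle, and then prove that the stage descends to $L+1$ and stays there.

### 5.1 Effect of a Cycle

Quantities are evaluated at the beginning of a cycle, and $+$ denotes their values at its end.

**Lemma 5.1** *Each cycle has the following properties.*

1. *$\|\tau^+-\tau\|_1\le3a$ and $(1-0.3/n)a\le a^+\le a$.*
2. *$|\tau_j|$ decreases by at least $2a$, and the other coordinates of $\tau$ change by a total of $O(\kappa a)$. Coordinates outside $W\cup Q\cup\{j\}$ do not change.*
3. *For $i\in Q$, $|\tau_i^+|\le\max(|\tau_i|-\kappa a,\ 2\kappa a)$.*
4. *For $i\in W$, $\sigma_i'x_i\ge\max(\sigma_ix_i,-\zeta a)$. If $\sigma_i'x_i\le0.4a$, then $\sigma_i'\tau_i$ increases by at least $\kappa_1a$.*

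Proof: The two working steps reduce $|\tau_j|$ by $(1+1.4\cdot0.9+O(\kappa))a$. They do not overshoot, since $|\tau_j|\ge9na$. This gives assertion 2 and the bound on $\|\tau^+-\tau\|_1$.

Each $x_i$ therefore changes by at most $0.3a/n$. If $|x_i|\ge0.9a$, then (11) shows that $i\notin P$ and $\omega_ix_i\ge0$. Moreover, the acting vectors of an instruction differ only in the signs $\pm$. The selected one has the sign of the current $x_i$ at each $i\in Q\setminus\{j\}$ with $x_i\ne0$. A coordinate with $|x_i|\ge0.9a$ can thus only move toward zero, which proves assertion 1.

For $i\in Q\setminus\{j\}$, the reading step changes $\tau_i$ by at most $3\gamma a$. The acting step moves it toward zero, and possibly past zero, by an amount between $1.3\kappa a$ and $1.5\kappa a$. This proves assertion 3, the case $i=j$ being covered by assertion 2.

Let $i\in W$. By (11), $x_i$ has the sign of $\omega_i$ if $\omega_i\ne0$, and $|x_i|\le\zeta a$ otherwise. If $\sigma_i'x_i\le0.4a$, then $i\in P$ and $i\ne j$. The increase of $\sigma_i'\tau_i$ is then at least $(1.3\kappa_1-3\gamma)a\ge\kappa_1a$. □

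We define the *duration* of a set of cycles as the sum of their levels. Let $T$ be the duration of the present cycle and all later ones. Since $\tau$ tends to zero, assertion 1 gives

$$\|\tau\|_1\le3T .\tag{13}$$

A *visit* to stage $m$ is a maximal run of consecutive cycles with that stage. Assertions 1 and 4 have the following consequence.

(∗) *If $i\in W$ and $\sigma_i'x_i>0.4a$ at some cycle of a visit, then $|x_i|\ge a/3$ at all later cycles of the visit, and at its end.*

Indeed, $\sigma_i'x_i$ can decrease only when it exceeds $0.4a$, and then by at most $0.3a/n$. The level never increases.

### 5.2 Descent of the Stage

**Lemma 5.2** *Every visit to a stage $m>L+1$ ends.*

Proof: Suppose that a visit lasts forever. By (5) and (11), $|x_m|\ge\theta a/2$ at each of its cycles. For large $n$ this gives $|\tau_m|\ge3\kappa a$. By Lemma 5.1, $|\tau_m|$ then decreases by at least $\kappa a$ in each cycle. With (13) we obtain, at every cycle,

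$$\frac{\theta a}{6\delta_m^2}\le T\le\frac{a}{\kappa\delta_m^2}.\tag{14}$$

Let $i\in W$, and suppose that $\sigma_i'x_i\le0.4a$ at every cycle. The quantity $\sigma_i'\tau_i$ starts at no less than $-\zeta a/\delta_m^2$, and its total increase is at least $\kappa_1T$. By (14), and because $\zeta<\kappa_1\theta/6$, it cannot tend to zero. This is impossible.

Thus (∗) applies to each $i\in W$, and eventually $|x_i|\ge a/3$ for all $i\in W$. Since $\delta_i^2\le2\delta_m^2$ on $W$, inequality (13) gives

$$T\ge\frac{La}{18\,\delta_m^2}.$$

This contradicts (14), because $L\ge20/\kappa$. □

The stage may also increase, when a slow coordinate that was initially small becomes dominant. The next lemma shows that this happens only finitely often.

**Lemma 5.3** *After finitely many cycles the stage is always $L+1$.*

Proof: Let $J$ be the largest stage that occurs in infinitely many cycles, and suppose that $J>L+1$. From some time on, all stages are at most $J$. By (5), so are all main indices. By Lemma 5.2, stage $J$ is entered infinitely often after this time, and each entry follows a cycle with main index $J$. We fix one such visit and show that it is the last.

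*Coordinate $J-1$ is large at the end of the visit.* Let $a_0$ and $a_1\le a_0$ be the levels at the beginning and at the end of the visit. Initially $|x_J|\ge0.9a_0$. The visit ends with a passage to stage $J-1$, so at its end $|x_J|\le2\theta a_1$. Its duration is therefore at least

$$\frac{(0.9-2\theta)a_0}{3\delta_J^2}\ge\frac{a_0}{4\delta_J^2}.$$

If (∗) applies to $i=J-1$, then $|x_{J-1}|\ge a_1/3$ at the end. Otherwise assertion 4 of Lemma 5.1 gives $|x_{J-1}|\ge(\kappa_1/4-\zeta)a_0$. In both cases the visit ends with

$$|x_{J-1}|\ge\kappa_1a_1/5,\qquad|x_J|\le2\theta a_1 .\tag{15}$$

*Coordinate $J$ is then reduced to the size of one correction.* Put $T^*=2\theta a_1/(\kappa\delta_J^2)$. Consider the cycles that begin within duration $T^*$ after the end of the visit. At each of them,

$$|x_{J-1}|\ge\kappa_1a_1/5-3\delta_{J-1}^2T^*\ge\kappa_1a_1/6 .\tag{16}$$

We claim that each of these cycles has stage $J-1$ and successor stage $J-1$. Arguing by induction, $J$ has belonged to $Q$ in all the preceding ones, so $|x_J|\le2\theta a_1$ still holds. By (16), $J$ is not the main index and $|\omega_{J-1}|\ge\kappa_1/6-\zeta>\theta$. Rule (5) thus keeps the stage equal to $J-1$.

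Since $x_{J-1}$ tends to zero, there are only finitely many such cycles, so their total duration exceeds $T^*$. By (15) we started with $|\tau_J|\le\kappa T^*$. Assertion 3 of Lemma 5.1 now shows that one of these cycles ends with

$$|\tau_J^+|\le2\kappa a .\tag{17}$$

*Coordinate $J$ remains small.* During the next $n$ cycles the level is multiplied by at least $(1-0.3/n)^n\ge0.7$. So long as $\tau_J$ is unchanged, it therefore satisfies $|\tau_J|\le3\kappa a$ for the current level. In particular $J$ is not the main index, the stage remains below $J$, and $J\notin W$.

Hence $\tau_J$ is unchanged until a cycle with $J\in Q$. The counter provides such a cycle among these $n$. By assertion 3 of Lemma 5.1, this cycle restores (17). Repeating the argument shows that stage $J$ never occurs again, a contradiction. □

Proof of Theorem 3.1: The size of the dictionary and the bound on $\lambda_{min}$ were obtained in section 3.3. If the pursuit terminates, or if $\lambda(R^kf)\ge1/2$ for all $k$, we are done.

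Otherwise the stage is eventually always $L+1$. By (5), all main indices are then at most $L+1$. Assertion 2 of Lemma 5.1 shows that $\sum_{i\le L+1}|\tau_i|$ decreases by at least $a$ in each cycle. Therefore

$$T\le\sum_{i\le L+1}|\tau_i|\le40(L+1)\,na .$$

With (13) this bounds all the coordinates:

$$\|\xi\|\le\sum_i\delta_i|\tau_i|\le\frac{3T}{\sqrt{10n}}\le40(L+1)\sqrt n\,a .$$

At each step of the cycle, $\|y\|$ and $\|z\|$ are $O(a)$, and the selected coefficient is at least $a/2$. Hence $\lambda(R^kf)\ge c/\sqrt N$. □

## 6 Comparison with Cyclic and Random Selection

The projections $r_{k+1}=r_k-\langle r_k,g_k\rangle g_k$ can also be applied in an order that does not depend on the signal. For the two usual orders, near incompleteness does force slow decay. The argument for periodic orders uses the classical relation between the spectral radius of a contraction and the norms of its powers; see Pták [9].

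**Proposition 6.1** *Let $\mathcal D$ be a dictionary of $\mathbf R^N$ and let $r_0=f$.*

1. *If the $g_k$ are independent with a common distribution on $\mathcal D$, there is a unit vector $w$ such that $E\|r_k\|\ge|\langle f,w\rangle|(1-\lambda_{min}^2)^k$ for all $f$ and $k$.*
2. *If $(g_k)$ has period $M\le1/(4N\lambda_{min}^2)$, then for all $f$ outside a proper subspace,*

$$\lim_{k\to\infty}\frac1k\log\frac{\|f\|}{\|r_k\|}\le8N\log(3N)\,\lambda_{min}^2 .$$

Proof: Let $v$ be a unit vector with $\lambda(v)=\lambda_{min}$. In the first case, the matrix $S=E[g_0g_0^T]$ satisfies $\langle Sv,v\rangle\le\lambda_{min}^2$. It thus has a unit eigenvector $w$ with eigenvalue at most $\lambda_{min}^2$. The assertion follows from $E[r_k]=(I-S)^kf$.

For any order of the projections, starting from $r_0=v$ and writing $t_l=\langle r_l,g_l\rangle$, we have

$$\|r_k-v\|^2=\sum_{l<k}\big(2t_l\langle v,g_l\rangle-t_l^2\big)\le k\lambda_{min}^2 .\tag{18}$$

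Let $B$ be the product of the projections over one period, and let $\varrho$ be its spectral radius. Put $m=\lfloor1/(4NM\lambda_{min}^2)\rfloor\ge1$. By (18), $\|B^{mN}\|\ge1/2$. The Cayley–Hamilton theorem applied to the contraction $B^m$ gives

$$\|B^{mN}\|\le(1+\varrho^m)^N-1 .$$

Hence $\varrho^m\ge1/(3N)$. Outside a proper subspace the decay rate is $-\log\varrho/M\le\log(3N)/(mM)$. Since $mM\ge1/(8N\lambda_{min}^2)$, the result follows. □

In the dictionary of Theorem 3.1, greedy selection has asymptotic rate at least $c^2/(2N)$ for every signal. For almost every signal, the rate of a cyclic order and the rate of the mean error of an independent random order are both exponentially small in $N$.

Inequality (18) also applies to the greedy order. It shows that the pursuit of $v$ needs at least $1/(4\lambda_{min}^2)$ iterations to halve the norm. An exponentially long transient for some signals is therefore unavoidable in Theorem 3.1.

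## 7 Conclusion

The worst-case correlation $\lambda_{min}$ determines the slowest asymptotic correlation of a matching pursuit up to a factor exponential in the dimension, and no subexponential factor suffices. This remains true for dictionaries of polynomial size. The residues of a pursuit need not accumulate near the signals that the dictionary represents worst.

The construction uses exact maximization. Its constant $c$ is very small, and the degree of the polynomial bound on its size is large. We have not determined the best base of the exponential in (3), nor whether an exponential gap can occur when the dictionary is a basis.
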